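\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rbar}{\bar r}
\newcommand{\HN}[2]{(\mathrm{HN}_{#1}^{#2})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Ho--Nguyen Conjecture for Gaussian Mixtures:\\
Zeros of the Generating Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
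\maketitle

\begin{abstract}
The rate at which the parameters of an over-fitted Gaussian mixture can be learned depends on a
polynomial system introduced by Ho and Nguyen. Zhang and Zhang recently proved that the system
with $M$ components has order $2M$, as conjectured. Their argument converts the equations into
moment conditions and compares two bounds on the sign changes of a density difference. We prove
the full theorem more simply by counting the zeros of the generating function itself. That
function is a combination of $M+1$ exponentials of quadratics. A short induction finds a product
of at most $2M$ first-order differential operators that maps it, after normalisation, to a function
without real zeros. Rolle's theorem then limits its order of vanishing at the origin to $2M$.
This proof of rigidity uses only Rolle's theorem and the Gaussian integral. The matching
construction is the usual Gauss--Hermite rule, which we derive from the spectral theorem.

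\textit{MSC2020:} Primary 62H30; secondary 26C10, 65D32.
\end{abstract}

\section{Introduction}\label{sec:intro}

Several Gaussian components can imitate a single one to high order, and the highest possible
order controls how fast an over-fitted mixture can be learned. That order is the multiplicity of
one zero of an explicit function. We bound it by counting all the real zeros of the same function.

\paragraph{Over-fitted mixtures.} Suppose that a location--scale Gaussian mixture with $k_0$
components is fitted with $k>k_0$ components, so that up to $M=k-k_0+1$ fitted atoms can gather
at one true atom. \citet[Section~4.1, system~(8)]{ho2015} describe the cancellations within such
a cluster by a sequence of polynomial equations. They write $\rbar=\rbar(k-k_0)$ for the number
of equations needed to exclude non-trivial real solutions. Under the hypotheses of
\citet[Theorem~1.1(b)]{ho2016}, the maximum-likelihood estimator has pointwise rate
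$(\log n/n)^{1/(2\rbar)}$ in the Wasserstein distance $W_{\rbar}$.

\paragraph{The conjecture and its solution.} \citet[Proposition~4.2 and the remark after
it]{ho2015} found $\rbar(1)=4$ and $\rbar(2)=6$ and predicted $\rbar=2M$ in general.
\citet[Theorem~2.2]{zhang2026} proved this, together with a rigidity statement at order $2M$.
They rewrite the system as moment matching between a mixture and one Gaussian. The matched
moments force a non-zero density difference to change sign at least $2M+1$ times. The
variation-diminishing property of the Gaussian kernel \citep{karlin1968}, combined with an
induction that goes back to \citet[Proposition~7]{kalai2010}, allows at most $2M$ sign changes.
The later work of \citet[Section~1.1]{nguyen2026} on separation-dependent rates also explains its
moment bound through the sign changes of a density difference.

\paragraph{Main result.} We give a shorter, self-contained proof of the theorem of Zhang and
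Zhang, including rigidity (Theorem~\ref{thm:main}). Rigidity comes from a single lemma about real
zeros. No relation between moments and sign changes is needed, nor a variation-diminishing theorem
for signed measures, nor a separate proof of linear independence.

\paragraph{Proof architecture.} The first $r$ equations say that a combination of $M+1$ functions
$e^{au+bu^2}$ has a zero of multiplicity at least $r+1$ at the origin. For $b>0$, such a function
is the Laplace transform of a Gaussian density, which has the same form. One induction can
therefore pass back and forth across the transform, losing at least one term each time. The zeros
of the shorter sum specify a differential operator that removes every zero of the longer one.
Removing the narrowest terms first is the idea of \citet{kalai2010}, and this use of Rolle's
theorem follows \citet{laguerre1883}. Remark~\ref{rem:literature} gives fuller credits.

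\paragraph{Organisation.} Section~\ref{sec:main} contains the theorem and an outline of the
argument. Section~\ref{sec:stat} records consequences, and Section~\ref{sec:discussion} compares
the proofs. The whole proof is in Appendix~\ref{app:proof}, and Appendix~\ref{app:remarks}
comments on hypotheses and sources.

\section{Main theorem and proof architecture}\label{sec:main}

\begin{definition}[Ho--Nguyen system]\label{def:system}
For integers $M\ge2$ and $r\ge1$, let $\HN{M}{r}$ denote the equations
\begin{equation}\label{eq:system}
\sum_{j=1}^{M}\ \sum_{\substack{n_1,n_2\ge0\\ n_1+2n_2=\alpha}}
\frac{c_j^2a_j^{n_1}b_j^{n_2}}{n_1!\,n_2!}=0,\qquad \alpha=1,\dots,r,
\end{equation}
in real unknowns $(c_j,a_j,b_j)_{j=1}^M$. Call a solution \emph{non-trivial} if no $c_j$
vanishes and the $a_j$ are not all zero. For $k>k_0\ge1$, let $\rbar(k-k_0)$ be the smallest $r$
such that $\HN{k-k_0+1}{r}$ has no non-trivial solution.
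\end{definition}

\begin{theorem}[Exact order and rigidity; \citealp{zhang2026}]\label{thm:main}
Fix $M\ge2$.
\begin{enumerate}[label=(\roman*)]
\item A non-trivial solution of $\HN{M}{r}$ exists exactly when $r\le2M-1$.
\item If a real solution of $\HN{M}{2M}$ has no vanishing $c_j$, then all its $a_j$ and $b_j$ are
zero.
\end{enumerate}
In particular, $\rbar(k-k_0)=2(k-k_0+1)$ whenever $k>k_0$.
\end{theorem}

Appendix~\ref{app:proof} deduces the theorem from two lemmas. Existence comes from Gauss--Hermite
quadrature (Lemma~\ref{lem:witness}). For rigidity, Lemma~\ref{lem:zeros} shows that a non-zero
combination $F$ of $L$ functions $e^{a_ju+b_ju^2}$ has at most $2L-2$ real zeros, counted with
multiplicity. Once the smallest $b_j$ is normalised to zero, $F$ consists of $m\ge1$ pure
exponentials $e^{a_ju}$ and the Laplace transform of a sum $G$ of $L-m$ Gaussians. Take the
polynomial $q$ whose roots are the real zeros of $G$, together with a double root at each of these
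$m$ exponents. With $D=\dd/\dd u$, the operator $q(D)$ annihilates the pure exponentials and
replaces $G$ by $qG$, which has one sign. So $q(D)F$ never vanishes, and $F$ has at most $\deg q$
zeros by Rolle's theorem.

For example, take $M=2$, $c_1^2=c_2^2=\frac12$, $a=(1,-1)$ and $b_1=b_2=-\frac12$. The normalised
generating function is $\cosh u-e^{u^2/2}$. Here $-G$ is the standard normal density,
$q(y)=(y^2-1)^2$, and
\[
(D^2-1)^2\bigl(\cosh u-e^{u^2/2}\bigr)=-(u^4+4u^2+2)\,e^{u^2/2}<0 .
\]
There are thus at most four real zeros, and the expansion $\cosh u-e^{u^2/2}=-u^4/12+\cdots$
places all four at the origin.

\section{Statistical consequences and moment identifiability}\label{sec:stat}

With $\rbar=2M$, the maximum-likelihood rate quoted above becomes $(\log n/n)^{1/(4M)}$. This
consequence and the orders of several mixture-of-experts systems are derived from
Theorem~\ref{thm:main} by \citet[Corollaries~D.2 and~C.4]{zhang2026}.

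Lemma~\ref{lem:zeros} also recovers the standard moment bound for univariate Gaussian mixtures
\citep{kalai2010,moitra2010}. Consider two different mixtures with at most $k$ components each.
The difference of their moment generating functions is a non-zero combination of at most $2k$
functions $e^{au+bu^2}$, so it vanishes at the origin to order at most $4k-2$. Hence the mixtures
differ in one of their first $4k-2$ moments, whether or not some variances coincide.

\section{Discussion}\label{sec:discussion}

\paragraph{One count instead of two.} \citet{zhang2026} count sign changes of a density, whereas
the equations concern its Laplace transform. They therefore need one argument for the upper count
and another to turn the equations into a lower count. When zeros of the generating function are
counted with multiplicity, the equations already are the lower count. The following steps of their
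proof drop out.
\begin{itemize}[leftmargin=*]
\item \emph{Moments and sign changes.} Their Lemmas~B.1 and~B.4 pass from the system to moments
and from moments to sign changes. Of these steps we keep only the Gaussian integral and the
freedom to shift all $b_j$ by a constant.
\item \emph{Variation diminishing.} Their Lemma~B.6 treats sign changes of signed measures by a
Hahn decomposition, exponential and Laplace kernels, and a limit justified by Fourier inversion.
Here Rolle's theorem and the identity~\eqref{eq:key} suffice.
\item \emph{Sign changes at atoms.} Their Lemma~B.7 tracks the effect of inserting point masses
into a sign pattern. We keep the induction, but the point masses become pure exponentials, which
$q(D)$ annihilates wherever they lie.
\item \emph{Linear independence.} Their Lemma~B.5 passes from equal densities to equal parameters.
A finite zero count already shows that a function is not identically zero.
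\end{itemize}

\paragraph{Other routes to the sign-change bound.} \citet[Lemma~B.8, Fact~B.9 and
Remark~B.10]{zhang2026} give a second derivation of the upper count. It constructs an interpolating
exponential polynomial, separates two cases for the position of an atom, and perturbs equal
variances. One could instead shorten their Lemma~B.6 by the classical Rolle induction. Either
change affects only the upper count. The passage to moments, the lower count and linear
independence all remain.

\appendix

\section{Proof of the main theorem}\label{app:proof}

\subsection{The generating function}

The coefficient of $u^\alpha$ in $e^{au}e^{bu^2}$ is
$\sum_{n_1+2n_2=\alpha}a^{n_1}b^{n_2}/(n_1!\,n_2!)$. Hence $\HN{M}{r}$ is equivalent to
\begin{equation}\label{eq:genfun}
\Psi(u):=\sum_{j=1}^Mc_j^2\bigl(e^{a_ju+b_ju^2}-1\bigr)=O(u^{r+1})\qquad(u\to0).
\end{equation}
We also use the Gaussian integral
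\begin{equation}\label{eq:gauss}
e^{au+bu^2}=\int_{\RR}e^{uy}\,\frac{e^{-(y-a)^2/(4b)}}{\sqrt{4\pi b}}\,\dd y\qquad(b>0).
\end{equation}

\subsection{The Gauss--Hermite witness}

\begin{lemma}[Quadrature]\label{lem:witness}
Let $M\ge2$ and $X\sim\Normal(0,1)$. There are non-zero reals $c_1,\dots,c_M$ and reals
$a_1,\dots,a_M$, not all zero, such that $\sum_jc_j^2a_j^n=\EE X^n$ for $0\le n\le2M-1$.
\end{lemma}

\begin{proof}
Give the real polynomials of degree less than $M$ the inner product
$\langle f,g\rangle=\EE[f(X)g(X)]$, and define a symmetric operator $T$ on this space by
$\langle Tf,g\rangle=\EE[Xf(X)g(X)]$. Choose an orthonormal basis with $Tf_j=a_jf_j$, and write
$1=\sum_jc_jf_j$, so that $\sum_jc_j^2=1$. Since $Tx^i=x^{i+1}$ for $i\le M-2$,
\[
x^i=T^i1=\sum_jc_ja_j^if_j\qquad(0\le i<M).
\]
These monomials span the space, so no $c_j$ is zero. The case $i=1$ shows that some $a_j$ is
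non-zero. Finally, $\EE X^{i+l+1}=\langle Tx^i,x^l\rangle=\sum_jc_j^2a_j^{i+l+1}$ for
$0\le i,l<M$.
\end{proof}

\subsection{Rolle's theorem and a zero count}

For a real-analytic $f:\RR\to\RR$, let $Z(f)$ be the number of its real zeros counted with
multiplicity, with $Z(0)=\infty$. Rolle's theorem gives $Z(f)\le1+Z(f')$. Applied to
$e^{-\lambda u}f$ with $\lambda$ real, it gives $Z(f)\le1+Z((D-\lambda)f)$, where $D=\dd/\dd u$.
By iteration,
\begin{equation}\label{eq:rolle}
Z(f)\le\deg q+Z\bigl(q(D)f\bigr)\qquad\text{for every monic polynomial $q$ with only real roots.}
\end{equation}

\begin{lemma}[Zeros with multiplicity]\label{lem:zeros}
Let $F(u)=\sum_{j=1}^Lw_je^{a_ju+b_ju^2}$, where $L\ge1$, the $w_j$ are non-zero reals and the
pairs $(a_j,b_j)\in\RR^2$ are distinct. Then $Z(F)\le2L-2$.
\end{lemma}

\begin{proof}
We use induction on $L$. After multiplying $F$ by $\exp(-u^2\min_jb_j)$ and relabelling, we may
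assume that $b_j=0$ for $j\le m$ and $b_j>0$ for $j>m$, where $m\ge1$.

If $m=L$, which includes the case $L=1$, the $a_j$ are distinct. For $q(y)=\prod_{j<L}(y-a_j)$
the function $q(D)F=w_Lq(a_L)e^{a_Lu}$ has no zeros, so $Z(F)\le L-1\le2L-2$ by~\eqref{eq:rolle}.

If $m<L$, then~\eqref{eq:gauss} gives
\[
F(u)=\sum_{j\le m}w_je^{a_ju}+\int_{\RR}e^{uy}G(y)\,\dd y,\qquad
G(y)=\sum_{j>m}\frac{w_j}{\sqrt{4\pi b_j}}\,e^{-(y-a_j)^2/(4b_j)}.
\]
The function $G$ has the form in the lemma, with the $L-m$ distinct pairs
$\bigl(a_j/(2b_j),-1/(4b_j)\bigr)$. By induction, its real zeros $y_1,\dots,y_s$, listed with
multiplicity, number $s\le2(L-m)-2$. Put
\[
q(y)=\prod_{i\le s}(y-y_i)\prod_{j\le m}(y-a_j)^2 .
\]
The product $qG$ has finitely many real zeros, each of even multiplicity, so it has one strict
sign away from them. We have $q(D)e^{a_ju}=q(a_j)e^{a_ju}=0$ for $j\le m$, and the Gaussian decay
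of $G$ permits differentiation under the integral. Therefore
\begin{equation}\label{eq:key}
q(D)F(u)=\int_{\RR}e^{uy}q(y)G(y)\,\dd y\neq0\qquad\text{for every }u\in\RR.
\end{equation}
By~\eqref{eq:rolle}, $Z(F)\le\deg q=s+2m\le2L-2$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence for $r\le2M-1$.} Take $c_j,a_j$ from Lemma~\ref{lem:witness} and
$b_j=-\frac12$. Since $\EE e^{uX}=e^{u^2/2}$, that lemma says
$\sum_jc_j^2e^{a_ju}=e^{u^2/2}+O(u^{2M})$. Multiplying by $e^{-u^2/2}$ and using $\sum_jc_j^2=1$
gives $\Psi(u)=O(u^{2M})$. By~\eqref{eq:genfun}, this is a non-trivial solution for every
$r\le2M-1$.

\emph{Rigidity for $r\ge2M$.} Consider a real solution of $\HN{M}{r}$ in which no $c_j$ vanishes
and some pair $(a_i,b_i)$ differs from $(0,0)$. Collect equal exponentials in $\Psi$, treating
the constant as the pair $(0,0)$, and discard zero coefficients. At most $M+1$ terms remain. At
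least one remains, because $e^{a_iu+b_iu^2}$ has coefficient at least $c_i^2>0$. Now
\eqref{eq:genfun} and Lemma~\ref{lem:zeros} give
\[
r+1\le Z(\Psi)\le2(M+1)-2=2M .
\]
So no such solution exists when $r\ge2M$. This proves (ii) and completes (i). The formula for
$\rbar$ is (i) with $M=k-k_0+1$.
\end{proof}

\section{Remarks on the hypotheses and the literature}\label{app:remarks}

\begin{remark}[Where the hypotheses enter]\label{rem:hypotheses}
The unknowns must be real for Rolle's theorem to apply; \citet[Remark~E.1]{zhang2026} give a
complex counterexample. Positivity of the weights $c_j^2$ serves only to stop equal exponentials
from cancelling. If the pairs $(a_j,b_j)$ are distinct, the same proof gives $r\le2M-1$ with
arbitrary non-zero real weights in place of the $c_j^2$.
\end{remark}

\begin{remark}[Literature context]\label{rem:literature}
Theorem~\ref{thm:main}, the generating function and the common shift of the $b_j$ are taken from
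\citet{zhang2026}. So is the witness, whose quadrature construction appears earlier in
\citet[Proposition~9]{wu2020}. The proof of Lemma~\ref{lem:witness} is the standard eigenvalue
description of Gaussian quadrature \citep{golub1969}.

The bound $2L-2$ is not new. For distinct zeros and distinct variances it is
\citet[Proposition~7]{kalai2010}, the source of the induction on the narrowest component. Applying
the operators $D-\lambda$ to remove sign changes is the classical proof of Descartes' rule for
exponential sums and Laplace integrals; see \citet{laguerre1883} and
\citet[Part~V, Chapter~1]{polya1976}. Forms of Gaussian variation diminishing that count
multiplicities are also known \citep{karlin1968}, and \citet[Lemma~6.4]{darrow2026} gives one in
a study of approximation by Gaussian sums. Lemma~\ref{lem:zeros} could be assembled from these
results. Two related devices occur in \citet{zhang2026}: the test function in their Lemma~B.8 has
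a double zero at an atom, and their Proposition~B.11 applies Rolle's theorem to a product of
operators $D-\lambda$ for one explicit family.

The contribution here is to apply the zero count, with multiplicities, directly to $\Psi$, and to
carry out each step of the induction with the single explicit operator in~\eqref{eq:key}.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Darrow(2026)]{darrow2026}
D.~Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.

\bibitem[Golub and Welsch(1969)]{golub1969}
G.~H. Golub and J.~H. Welsch. Calculation of Gauss quadrature rules.
\emph{Mathematics of Computation}, 23:221--230, 1969.

\bibitem[Ho and Nguyen(2015)]{ho2015}
N.~Ho and X.~Nguyen. Identifiability and optimal rates of convergence for parameters of multiple
types in finite mixtures. Technical Report 536, arXiv:1501.02497v1, 2015.

\bibitem[Ho and Nguyen(2016)]{ho2016}
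N.~Ho and X.~Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite
mixtures. \emph{Annals of Statistics}, 44:2726--2755, 2016.

\bibitem[Kalai et~al.(2010)]{kalai2010}
A.~T. Kalai, A.~Moitra and G.~Valiant. Efficiently learning mixtures of two Gaussians. In
\emph{Proceedings of the 42nd ACM Symposium on Theory of Computing}, pages 553--562, 2010.

\bibitem[Karlin(1968)]{karlin1968}
S.~Karlin. \emph{Total Positivity}, volume~I. Stanford University Press, 1968.

\bibitem[Laguerre(1883)]{laguerre1883}
E.~Laguerre. M\'emoire sur la th\'eorie des \'equations num\'eriques.
\emph{Journal de math\'ematiques pures et appliqu\'ees} (3), 9:99--146, 1883.

\bibitem[Moitra and Valiant(2010)]{moitra2010}
A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. In
\emph{Proceedings of the 51st IEEE Symposium on Foundations of Computer Science}, pages 93--102,
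2010.

\bibitem[Nguyen et~al.(2026)]{nguyen2026}
H.~Nguyen, D.~Le, A.~Rinaldo and N.~Ho. Separation-dependent minimax rates for finite
location-scale Gaussian mixtures. arXiv:2612.46005, 2026.

\bibitem[P\'olya and Szeg\H{o}(1976)]{polya1976}
G.~P\'olya and G.~Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.

\bibitem[Wu and Yang(2020)]{wu2020}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments.
\emph{Annals of Statistics}, 48:1981--2007, 2020. Numbering as in arXiv:1807.07237v2.

\bibitem[Zhang and Zhang(2026)]{zhang2026}
Y.~Zhang and Q.~Zhang. Solving the Ho--Nguyen conjecture for Gaussian mixtures: Applications to
mixtures of experts. arXiv:2610.27265, 2026.

\end{thebibliography}

\end{document}
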